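# Simultaneous Inference for Mean Curves of Dense Functional Data: Exact Thresholds under a Hölder Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lou and Wu constructed simultaneous confidence bands for a mean curve from two properties of the random effect: an $\alpha$-Hölder covariance and a moment bound on its envelope. We determine exactly how far such conditions reach in dense random designs, for deterministic undersmoothing bandwidths $b$ and continuous paths with a square-integrable envelope. One explicit condition is necessary and sufficient for the Gaussian approximation to hold for every such process, and for the multiplier bootstrap band never to undercover asymptotically. A second condition characterizes exact coverage. For bounded curves the first condition is $\log\log(1/b)=o(\sqrt n)$ if $\alpha<1$ and $\log^*(1/b)=o(\sqrt n)$ if $\alpha=1$, where $\log^*$ is the iterated logarithm. For polynomial bandwidths and $\alpha<1$, it requires the tail of the envelope to be $o\{1/(x^2\log\log x)\}$. The results rest on a maximal inequality, with the best leading constant, for random vectors whose covariance has polynomial covering numbers. For bounded unit-variance vectors of this kind it also gives the exact dimension threshold for the Gaussian approximation of maxima.

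*Key words and phrases:* Counterexample; Dense functional data; Gaussian approximation; Gaussian multiplier bootstrap; Iterated logarithm; Maximal inequality; Simultaneous confidence bands.

## 1. Introduction

A confidence band for the mean of a sample of curves requires control of the sample average at all time points at once. We study this requirement in the model

$$Y_{ij}=\mu(t_{ij})+\nu_i(t_{ij})+\varepsilon_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n. \tag{1.1}$$

The $\nu_i$ are independent copies of a centered process $\nu$ on $[0,1]$ with covariance $\gamma$. The times $t_{ij}$ are i.i.d. with density $f$, the errors $\varepsilon_{ij}$ are i.i.d. and centered, and the three families are independent.

For dense designs, the usual route to simultaneous confidence bands (SCBs) is the central limit theorem in $C[0,1]$. It is secured by a Hölder condition on the paths with an integrable constant; see Degras (2011) and Berger, Hermann and Holzmann (2023). Lou and Wu (preprint) dispense with that condition. They assume that $\gamma$ is Hölder continuous and that $\sup_t|\nu(t)|$ has $q>3$ moments, or $q>4$ for the bootstrap. Their bands require $(\log n)^3=o(nb)$, so that the smoothed process can be treated as a vector of polynomial dimension by the theory of Chernozhukov, Chetverikov and Kato (2013, 2017). Cai and Hu (2024) give a spline counterpart with polynomially many knots.

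Conditions on the covariance need not yield the central limit theorem in $C[0,1]$. Counterexamples go back to Strassen and Dudley (1969); see also Dudley (1974). Hahn (1977) characterized the mean-square moduli of continuity that do suffice. On the other hand, smoothing can restore a Gaussian limit (Radulović and Wegkamp, 2000; Giné and Nickl, 2008). Under the assumptions of Lou and Wu, then, the bandwidth has a second role besides averaging out the noise: it substitutes for regularity of the paths. We ask how much smoothing, and how much integrability, this substitution takes.

The answer is expressed through the function

$$\kappa(x)=\begin{cases}\dfrac{\log\log x}{\log\{1/(1-\alpha)\}},&0<\alpha<1,\\[2mm] \log^*x,&\alpha=1,\end{cases} \tag{1.2}$$

where $\alpha$ is the Hölder exponent of $\gamma$, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most one. At resolution $b$, about $\kappa(1/b)$ curves can have a spike at the same place, and no more. In the dense designs specified in Section 2.1, the band is valid for all admissible processes precisely when the $\kappa(1/b)$ largest envelopes contribute $o(\sqrt n)$. This turns both the bandwidth condition and the envelope condition into a single necessary and sufficient one.

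The main tool concerns vectors in $\mathbb R^p$. Suppose that their coordinates differ by at most one and have covering numbers $O(\epsilon^{-2/\alpha})$ in mean square. We prove that the worst expected sup-norm error of the sample mean is

$$\min\{\kappa(p)/n,\,1\}+O(n^{-1/2}),$$

uniformly in $n$ and $p$. Chaining with Bernstein's inequality (Talagrand, 2021) gives $\log p$ in place of $\kappa(p)$. Results for arbitrary covariances, such as the sharp maximal inequalities of Basu and Kuchibhotla (2025) and the Gaussian approximations of Chernozhukov et al. (2026), necessarily involve powers of $\log p$. The closest work is Blanchard, Cohen and Kontorovich (2024), on infinitely many binary coordinates. They show that covering numbers force uniform consistency exactly when a certain integral converges. That integral diverges for every $\alpha\le1$, and our formula describes how slowly consistency is lost as $p$ grows.

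Section 2 gives the maximal inequality and the criterion for Gaussian approximation. Section 3 treats the bootstrap band and the explicit thresholds. Section 4 describes the counterexamples, and Section 5 concludes. Complete proofs are in Section 6.

We use the following notation. Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $\|\cdot\|_\infty$ for the supremum norm of a function. The letter $z$ denotes a standard normal variable independent of everything else, and $C$ a constant that may change between occurrences. We use (1.2) for $x\ge16$ and put $\kappa(x)=\kappa(16)$ otherwise. Note that $\kappa(x^c)=\kappa(x)+O(1)$ for fixed $c>0$. For an integrable $H\ge0$, let $H^*(v)=\inf\{x\ge 0:\mathbb P(H>x)\le v\}$ and

$$M_H(u)=\int_0^{u\wedge1}H^*(v)\,dv=\inf_{\lambda\ge0}\{\lambda u+\mathbb E(H-\lambda)^+\}.$$

The second expression shows that $M_H(u)$ is concave in $u$, and monotone and subadditive in $H$. It also shows that the sum of the $k$ largest among $n$ copies of $H$ has mean at most $nM_H(k/n)$.

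## 2. Theoretical properties

### 2.1 Local linear smoothing

We use the subject-weighted estimator of Li and Hsing (2010). With $K_b(u)=K(u/b)/b$, put

$$\{S_k(t),R_k(t)\}=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}K_b(t_{ij}-t)\Big(\frac{t_{ij}-t}{b}\Big)^k\{1,Y_{ij}\},$$

$$\widehat\mu_b=\frac{R_0S_2-R_1S_1}{S_0S_2-S_1^2},\qquad \widetilde f_b=S_0-\frac{S_1^2}{S_2}.$$

The bandwidth $b$ and the $m_i$ are deterministic and may depend on $n$. All other ingredients of (1.1) are fixed. Let $\mathcal T_b=[b,1-b]$, $\ell=\log(1/b)$ and $V_\phi=n^{-1}\sum_im_i^{-\phi}$. Fix $\alpha\in(0,1]$ and a random variable $F\ge1$, which will bound the envelope.

**Assumption 1.** The density $f$ is Lipschitz and bounded away from zero on $[0,1]$. The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$. The mean $\mu$ belongs to $C^2[0,1]$.

**Assumption 2.** $\|F\|_q+\|\varepsilon_{11}\|_q<\infty$ for some $q\ge2$.

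**Assumption 3.** $nb^4\to0$, $\ V_1\ell/b\to0$ and $V_{q-1}(\ell/b)^qn^{1-q/2}\to0$.

Let $\mathcal P=\mathcal P(\alpha,F)$ be the class of centered processes $\nu$ with continuous paths such that $\inf_t\gamma(t,t)>0$, $\mathbb P(\|\nu\|_\infty>x)\le\mathbb P(F>x)$ for all $x$, and, for some $L_\gamma<\infty$,

$$|\gamma(t,s)-\gamma(t',s)|\le L_\gamma|t-t'|^\alpha\qquad\text{for all }t,t',s. \tag{2.1}$$

**Remark 1.** Condition (2.1) is Assumption 5 of Lou and Wu. Assumption 3 makes the bias and the within-curve sampling error negligible. For any $b$ with $nb^4\to0$, it holds once the $m_i$ are large enough. It also follows from the hypotheses of their dense-case result, Corollary 1(iii). Indeed, there $\ell\asymp\log n$, and $V_{q-1}(\log n/b)^q\le C(\log n)^qW$ for the quantity $W$ in their condition (2.8).

### 2.2 A sharp maximal inequality

Let $X=\{X(t)\}_{t\in T}$ be a centered random vector with $|T|=p\ge16$, and put $J=\lceil\log_2p\rceil$. Given $L>0$, suppose that there are sets $T_j\subset T$, $1\le j\le J$, with $T_J=T$ and

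$$|T_j|\le2^j,\qquad \max_{t\in T}\min_{s\in T_j}\mathbb E\{X(t)-X(s)\}^2\le L2^{-\alpha j},\qquad \max_{t\in T}\mathbb EX(t)^2\le L. \tag{2.2}$$

This condition involves only the covariance matrix. Let $H=\max_tX(t)-\min_tX(t)$. For independent copies $(X_i,H_i)$ of $(X,H)$, put $\mathbb G_n=n^{-1/2}\sum_{i\le n}X_i$.

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$ and $L$, such that the following hold for all $n\ge1$ and $p\ge16$.*

*(i) Under (2.2), for $1\le k\le J$,*

$$\mathbb E\max_{t\in T}\min_{s\in T_k}|\mathbb G_n(t)-\mathbb G_n(s)|\le\sqrt n\,M_H\Big(\frac{\kappa(p)}n\Big)+\frac Ck+\frac{C}{\sqrt n}\Big\|\max_{i\le n}H_i\Big\|_2. \tag{2.3}$$

*(ii) With the supremum taken over all $X$ satisfying (2.2) and $H\le1$,*

$$\bigg|\sup_X\ \mathbb E\max_{t\in T}\Big|\frac1n\sum_{i=1}^nX_i(t)\Big|-\min\Big\{\frac{\kappa(p)}n,1\Big\}\bigg|\le\frac C{\sqrt n}.$$

By part (ii), neither the function $\kappa$ nor the factor one in the first term of (2.3) can be improved.

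**Corollary 1.** *Let $L\ge1$ and $p=p_n$. Consider all $X$ that satisfy (2.2), with $\mathbb EX(t)^2=1$ and $|X(t)|\le2$ for every $t$. Let $\mathbb G$ be centered Gaussian with the covariance of $X$. Then*

$$\sup_X\sup_y\Big|\mathbb P\Big(\max_T|\mathbb G_n|\le y\Big)-\mathbb P\Big(\max_T|\mathbb G|\le y\Big)\Big|\to0$$

*if and only if $\kappa(p)=o(\sqrt n)$.*

Under (2.2), the dimension may thus be $\exp\{\exp(o(\sqrt n))\}$ when $\alpha<1$. When $\alpha=1$, it may be a tower of exponentials of height $o(\sqrt n)$.

### 2.3 Asymptotic distributions

We return to (1.1). Following Lou and Wu, define

$$\widehat\eta_i(t)=\frac1{m_i}\sum_{j=1}^{m_i}K_b(t_{ij}-t)\{Y_{ij}-\widehat\mu_b(t_{ij})\},\qquad\widehat\sigma^2(t)=\frac1n\sum_{i=1}^n\widehat\eta_i(t)^2.$$

Let $\mathcal G_\gamma$ be a centered Gaussian process with covariance $\gamma$. By (2.1) it may be taken continuous. Put

$$Z_n=\sup_{t\in\mathcal T_b}\frac{\sqrt n|\widehat\mu_b(t)-\mu(t)|}{\gamma(t,t)^{1/2}},\qquad\widehat Z_n=\sup_{t\in\mathcal T_b}\frac{\sqrt n\,\widetilde f_b(t)|\widehat\mu_b(t)-\mu(t)|}{\widehat\sigma(t)},\qquad Z_\infty=\sup_{t\in[0,1]}\frac{|\mathcal G_\gamma(t)|}{\gamma(t,t)^{1/2}}.$$

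With $\kappa_n=\kappa(1/b)$, the two decisive quantities are

$$\Delta_n=\sqrt n\,M_F(\kappa_n/n),\qquad\Delta_n^z=\sqrt n\,M_{|z|F}(\kappa_n/n).$$

Jensen's inequality gives $\Delta_n^z\ge\Delta_n\,\mathbb E|z|$.

**Theorem 2.** *Under Assumptions 1–3, the convergence*

$$\sup_y|\mathbb P(Z_n\le y)-\mathbb P(Z_\infty\le y)|\to0$$

*holds for every $\nu\in\mathcal P$ if and only if $\Delta_n\to0$. The same is true with $\widehat Z_n$ in place of $Z_n$.*

The counterexamples for the "only if" part are fixed processes, not triangular arrays. They may depend on $F$ and on the bandwidth sequence.

## 3. Implementation

### 3.1 Gaussian multiplier bootstrap

Let $z_1,\dots,z_n$ be independent standard normal multipliers, and put

$$\widehat G(t)=\frac{1}{\sqrt n\,\widehat\sigma(t)}\sum_{i=1}^nz_i\widehat\eta_i(t).$$

Fix $\beta\in(0,1)$, and let $\widehat Q$ be the $(1-\beta)$ quantile of $\sup_{\mathcal T_b}|\widehat G|$ given the data. Since $nb^4\to0$, we take the band of Lou and Wu without its bias correction:

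$$\widehat\mu_b(t)\pm\frac{\widehat Q\,\widehat\sigma(t)}{\sqrt n\,\widetilde f_b(t)},\qquad t\in\mathcal T_b.$$

Its coverage probability is $\mathcal C_n(\nu)=\mathbb P(\widehat Z_n\le\widehat Q)$.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) $\liminf_n\mathcal C_n(\nu)\ge1-\beta$ for every $\nu\in\mathcal P$ if and only if $\Delta_n\to0$.*

*(ii) $\mathcal C_n(\nu)\to1-\beta$ for every $\nu\in\mathcal P$ if and only if $\Delta_n^z\to0$.*

*(iii) If $\limsup_n\Delta_n=\infty$, then $\liminf_n\mathcal C_n(\nu)=0$ for some $\nu\in\mathcal P$.*

*All counterexamples can be taken stationary, with every path Lipschitz.*

### 3.2 Admissible bandwidths and envelopes

**Corollary 2.** *Let $b\to0$ and $\|F\|_2<\infty$.*

*(i) Let $F$ be bounded. Then $\Delta_n\to0$ if and only if $\kappa_n=o(\sqrt n)$, and $\Delta_n^z\to0$ if and only if $\kappa_n=o\{(n/\log n)^{1/2}\}$.*

*(ii) Let $q>2$. If $\kappa_n=O\{n^{(q-2)/(2q-2)}\}$, then $\Delta_n^z\to0$ whenever $\|F\|_q<\infty$. Otherwise $\limsup\Delta_n=\infty$ for some $F$ with $\|F\|_q<\infty$.*

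*(iii) Let $\log(1/b)\asymp\log n$. Then each of $\Delta_n\to0$ and $\Delta_n^z\to0$ is equivalent to*

$$x^2\kappa(x)\,\mathbb P(F>x)\to0\qquad(x\to\infty). \tag{3.1}$$

*If the left side of (3.1) is unbounded, then $\limsup\Delta_n=\infty$.*

| Setting | Gaussian limit and no undercoverage | Exact coverage |
|---|---|---|
| Bounded envelope | $\kappa(1/b)=o(\sqrt n)$ | $\kappa(1/b)=o\{(n/\log n)^{1/2}\}$ |
| All envelopes with $q>2$ moments | $\kappa(1/b)=O\{n^{(q-2)/(2q-2)}\}$ | the same |
| Polynomial bandwidth | $\mathbb P(F>x)=o[1/\{x^2\kappa(x)\}]$ | the same |

Table 1: Necessary and sufficient conditions under Assumptions 1–3.

**Remark 2.** Part (iii) concerns ordinary bandwidths. For example, let $m_i=n$ and $b=n^{-1/3}$, with errors of finite variance, so that Assumption 3 holds with $q=2$. The band is then asymptotically exact as soon as $\mathbb E\{F^2\kappa(F)\}<\infty$.

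A second moment alone is not enough. Choose $x_k$ increasing fast, with $\kappa(x_k)\ge k^3$. Give $F$ mass $k/\{x_k^2\kappa(x_k)\}$ at $x_k$, and put the remaining mass at one. Then $\mathbb EF^2<\infty$, while the left side of (3.1) is unbounded. Taking $\alpha=1$, we obtain a stationary process with Lipschitz paths, Lipschitz covariance and square-integrable envelope whose coverage tends to zero along a subsequence.

**Remark 3.** For bounded curves and $(n/\log n)^{1/2}\ll\kappa_n\ll n^{1/2}$, the Gaussian approximation always holds, yet the bootstrap band can be conservative. The largest multipliers amplify spikes that are harmless in the data.

## 4. Counterexamples

Narrow random spikes are the classical device for defeating the central limit theorem in $C[0,1]$. To attain the exact count $\kappa$, we arrange them periodically. The period at each level equals the half-width of the plateaus at the previous level.

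Define $w_r$ and $\lambda_r$ as follows.

- If $\alpha<1$, fix $w_0\in(0,1/4]$ with $w_0^{\alpha/(1-\alpha)}\le1/2$, and put $w_r=(w_{r-1}/r)^{1/(1-\alpha)}$ and $\lambda_r=1$.
- If $\alpha=1$, put $w_0=1/4$, $\lambda_r=w_{r-1}^{-2}$ and $w_r=w_{r-1}e^{-\lambda_r}$.

In both cases $w_r\le w_{r-1}/2$. Let $\psi_r(t)$ equal one for $|t|\le w_r$, vanish for $|t|\ge w_re^{\lambda_r}$, and be linear in $\log|t|$ in between. With independent uniform variables $\vartheta_r$ on $[0,1]$, define

$$\Psi_r(t)=\max_{l\in\mathbb Z}\psi_r\{t-(l+\vartheta_r)w_{r-1}\},\qquad\Theta_{s,s'}(t)=\max_{s<r\le s'}\Psi_r(t)\quad(0\le s<s').$$

The process $\Theta_{s,s'}$ is stationary, takes values in $[0,1]$, and has a nonrandom Lipschitz constant. Let $r(b)=\max\{r:w_r\ge b\}$, with $\max\emptyset=0$.

**Lemma 1.** *With $C$ depending only on $\alpha$, the process $\Theta=\Theta_{s,s'}$ has the following properties.*

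*(i) $\mathbb E\Theta(0)\le C2^{-\alpha s}$.*

*(ii) Its covariance satisfies (2.1) with $L_\gamma=C/(s+1)$.*

*(iii) For any collection of at most $s'-s$ realizations of $\Theta$, there is an interval of length $2w_{s'}$ in $[1/4,3/4]$ on which they all equal one.*

*Moreover, $r(b)\ge\kappa(1/b)-C$.*

In the counterexample, fewer than $\kappa_n$ curves with large envelopes each carry a copy of $\Theta$. By (iii), their spikes add up somewhere and move the normalized mean upwards by an amount $A$. The bootstrap can collect only the multipliers of one sign, so its critical value grows by at most $A\,\mathbb Ez^+=A/\sqrt{2\pi}$. A shift of $A$ on one side requires an increase of at least $A/2$. Since $1/\sqrt{2\pi}<1/2$, the band undercovers.

**Remark 4.** Theorem 1 of Lou and Wu states no lower bound on $b$ when the $m_i$ are large, and one has to be understood there. Take $F=1$, Gaussian errors, $\kappa_n/\sqrt n\to\infty$ and $m_i=m\ge b^{-5}$. Their condition (2.8) holds. By (6.8) and Lemma 2 below, their statistic diverges along a subsequence for the process of Theorem 3(iii). Its Gaussian analogue stays bounded in probability: before normalization, it is a kernel average of $\mathcal G_\gamma$ plus a sampling term with expected supremum $O\{(mb^4)^{-1/2}\}$. Their Theorem 2 assumes $nb\to\infty$ and is unaffected.

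## 5. Conclusions

In dense designs with a Hölder covariance, the validity of the local linear SCBs is decided by the $\kappa(1/b)$ largest envelopes. The restriction this places on the bandwidth is real but extremely mild. At polynomial bandwidths the envelope needs only slightly more than two moments, and (3.1) says exactly how much more. The theorems concern deterministic undersmoothing bandwidths under Assumption 3. They do not cover sparse or borderline designs, where single observations also contribute to the supremum.

## 6. Supplementary Material

We use three published facts.

- **(F1)** A centered Gaussian process on $[0,1]$ with variances at most $\varsigma^2$ and mean-square increments at most $\varsigma^2|h|^\alpha$ has expected supremum norm at most $C\varsigma$. This is Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8).
- **(F2)** If $\mathbb G$ is a separable centered Gaussian process with unit variances and $Z=\sup|\mathbb G|<\infty$, then $\sup_y\mathbb P(|Z-y|\le\epsilon)\le4\epsilon(\mathbb EZ+1)$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1).
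- **(F3)** A centered process on $[0,1]$ whose value at zero and whose Lipschitz constant are square integrable satisfies the central limit theorem in $C[0,1]$ (Jain and Marcus, 1975).

### 6.1 Proof of Lemma 1

Put $a_r=w_re^{\lambda_r}$. Since $\psi_r(t)\le\lambda_r^{-1}\log^+(a_r/|t|)$,

$$\mathbb E\Psi_r(0)\le\frac{1}{w_{r-1}}\int\psi_r\le\frac{2a_r}{\lambda_rw_{r-1}}\le C2^{-\alpha r}.$$

Summing over $r>s$ proves (i).

For (ii), we have for $h>0$

$$I_r(h):=\int\{\psi_r(t+h)-\psi_r(t)\}^2dt\le C\lambda_r^{-2}\min(h^2/w_r,\ h,\ a_r).$$

The first bound comes from $h^2\int(\psi_r')^2$ and the third from $4\int\psi_r^2$. The second holds because $\psi_r$ is a $\lambda_r^{-1}$-Lipschitz function of $\log|t|$, and $\int(\log|t+h|-\log|t|)^2dt=Ch$. The squared difference of two maxima is at most the sum of the squared differences. Hence

$$d(h):=\mathbb E\{\Theta(h)-\Theta(0)\}^2\le\sum_{r>s}I_r(h)/w_{r-1}.$$

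If $\alpha<1$, then $w_{r-1}=rw_r^{1-\alpha}$, and the geometric decay of $w_r$ gives

$$d(h)\le\frac{C}{s+1}\sum_rw_r^{\alpha-1}\min(h,w_r)\le\frac{Ch^\alpha}{s+1}.$$

If $\alpha=1$, then $\int_0^\infty I_r(u)u^{-2}du\le C/\lambda_r$, so $\int_0^\infty d(u)u^{-2}du\le C\sum_{r>s}w_{r-1}\le C2^{-s}$. In both cases,

$$h\int_h^\infty d(u)u^{-2}du\le\frac{Ch^\alpha}{s+1}. \tag{6.1}$$

Write the autocovariance of $\Theta$ as $c(t)=\int\cos(xt)\rho(dx)$, so that $d(u)=2\int(1-\cos xu)\rho(dx)$. We have

$$|c(t+h)-c(t)|\le2\int\min(1,|x|h)\rho(dx),\qquad\min(1,|x|h)\le Ch\int_h^\infty\frac{1-\cos xu}{u^2}\,du.$$

Together with (6.1), this proves (ii).

For (iii), assign distinct levels in $(s,s']$ to the realizations, and use arbitrary shifts for any remaining levels. Start with $c_s=1/2$. Given $c_{r-1}$, let $c_r$ be a nearest level-$r$ spike center of the realization assigned to level $r$. Then $|c_r-c_{r-1}|\le w_{r-1}/2$, so the plateaus $[c_r-w_r,c_r+w_r]$ are nested. The last one is the required interval.

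Finally, if $\alpha<1$, the recursion gives $\log(1/w_r)\le C(1-\alpha)^{-r}$. If $\alpha=1$, it gives $w_r^{-3}\le\exp(w_{r-1}^{-3})$, because $y^3e^{3y^2}\le e^{y^3}$ for $y\ge4$. In both cases $\kappa(1/w_r)\le r+C$. Take $r=r(b)+1$. ∎

### 6.2 Proof of Theorem 1

Step 1 is the stopped chaining of Bass (1985) and Ossiander (1987). They control the stopped terms by brackets, which (2.2) does not provide. Steps 2 and 3 instead count the stopped terms.

*Step 1: stopping the chains.* For $2\le j\le J$, give each $u\in T_j$ a nearest parent in $T_{j-1}$. Put $\pi_Jt=t$, and let $\pi_{j-1}t$ be the parent of $\pi_jt$. The increments $D_{ij}(t)=X_i(\pi_jt)-X_i(\pi_{j-1}t)$ have variance at most $2L2^{-\alpha j}$. Define

$$\tau_i(t)=\min\{j\in(k,J]:|D_{ij}(t)|>\sqrt n\,j^{-3}\},\qquad\min\emptyset=\infty.$$

The events $\{\tau_i(t)=l\}$, $l\le j$, depend on $t$ only through $\pi_jt$. By Chebyshev's inequality,

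$$n\,\mathbb P\{\tau_i(t)=j\}\le2Lj^62^{-\alpha j}. \tag{6.2}$$

Let $\Gamma_i(t)=X_i(t)-X_i(\pi_{\tau_i(t)-1}t)$ if $\tau_i(t)<\infty$, and $\Gamma_i(t)=0$ otherwise. Then

$$X_i(t)-X_i(\pi_kt)=\sum_{j=k+1}^JD_{ij}(t)\mathbf 1\{\tau_i(t)>j\}+\Gamma_i(t).$$

The left side is centered, so we may center each term on the right.

At level $j$ there are at most $2^j$ distinct truncated increments, each bounded by $\sqrt n\,j^{-3}$. By Bernstein's inequality and a union bound, the expected maximum of their centered, normalized sums is at most $C\{(j2^{-\alpha j})^{1/2}+j^{-2}\}$. These bounds add up to at most $C/k$.

Since $\|X(t)-X(\pi_{j-1}t)\|_2\le C2^{-\alpha j/2}$, the Cauchy–Schwarz inequality and (6.2) give

$$\sqrt n\,|\mathbb E\Gamma_1(t)|\le C\sum_{j>k}j^32^{-\alpha j}\le C/k.$$

It remains to bound $\max_t\sum_i|\Gamma_i(t)|$, where $|\Gamma_i(t)|\le H_i\mathbf 1\{\tau_i(t)<\infty\}$.

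*Step 2: a constraint on the stopping levels.* Put $\omega(l)=\max(1,\alpha l-8\log_2l)$ and

$$\Phi_j(t)=\prod_{i=1}^n\Big[1+\sum_{l=k+1}^j2^{\omega(l)}\mathbf 1\{\tau_i(t)=l\}\Big].$$

By independence and (6.2),

$$\mathbb E\Phi_j(t)\le\exp\Big\{2L\sum_l(2+2^{\alpha l}l^{-8})\,l^62^{-\alpha l}\Big\}\le C.$$

As $\Phi_j(t)$ depends on $t$ only through $\pi_jt$, we have $\mathbb E\max_t\Phi_j(t)\le C2^j$. Therefore

$$\chi=\log_2\Big\{1+\sum_{j=k+1}^Jj^{-2}2^{-j}\max_t\Phi_j(t)\Big\}$$

satisfies $\chi\ge0$ and $\mathbb E2^\chi\le C$, and so $\|\chi\|_2\le C$. For all $t$ and all $j\in(k,J]$,

$$\sum_{i:\,\tau_i(t)\le j}\omega\{\tau_i(t)\}\le\log_2\Phi_j(t)\le j+2\log_2j+\chi. \tag{6.3}$$

*Step 3: counting.* Fix $t$, and list the finite values of $\tau_i(t)$ as $j_1\le\dots\le j_N$. Put $W_r=\sum_{l\le r}\omega(j_l)-\chi$. This sequence is increasing, and (6.3) gives

$$r-\chi\le W_r\le j_r+2\log_2j_r\le3J.$$

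Let $C_0$ be a large constant. At most $C_0+\chi$ indices have $W_r\le C_0$.

If $W_r>C_0$, then $j_r\ge W_r-2\log_2W_r$. Since $\alpha x-8\log_2x$ is eventually increasing, it follows that $\omega(j_r)\ge\alpha W_r-10\log_2W_r$. Thus

$$W_{r-1}\le(1-\alpha)W_r+10\log_2W_r\qquad\text{whenever }W_r>C_0. \tag{6.4}$$

Suppose that $\alpha<1$. For large $C_0$, (6.4) implies $W_{r-1}\le(1-\alpha/2)W_r$, so the terms above $C_0$ grow geometrically. For consecutive such terms, (6.4) also gives

$$\log W_r-\log W_{r-1}\ge\log\{1/(1-\alpha)\}-C(\log W_r)/W_r,$$

and the error terms have a bounded sum. Hence the number of terms above $C_0$ is at most $\log(3J)/\log\{1/(1-\alpha)\}+C$.

Suppose that $\alpha=1$. For large $C_0$, (6.4) implies $W_{r-1}/30\le\log(W_r/30)$. Hence the number of terms above $C_0$ is at most $\log^*(3J)+1$.

In both cases $N\le\kappa(p)+C+\chi$, simultaneously for all $t$. So $\max_t\sum_i|\Gamma_i(t)|$ is at most the sum of the $\lfloor\kappa(p)\rfloor\wedge n$ largest $H_i$, plus $(C+\chi)\max_iH_i$. Its expectation is at most $nM_H\{\kappa(p)/n\}+C\|\max_iH_i\|_2$. This proves (i).

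*Step 4: part (ii).* The upper bound follows from (i) with $k=1$, because $M_H(u)\le u\wedge1$ and $\mathbb E\max_{T_1}|\mathbb G_n|\le\sqrt{2L}$.

For the lower bound, let $T=\{1/p,2/p,\dots,1\}$, $s'=r(1/p)$ and $s=s_0+\lceil\alpha^{-1}\log_2n\rceil$, where $s_0=s_0(\alpha,L)$ is large. If $s'\le s$, then $\kappa(p)\le C\sqrt n$ and there is nothing to prove. Otherwise put $\Theta=\Theta_{s,s'}$ and $X=\Theta-\mathbb E\Theta(0)$. For $j<J$, let $T_j$ contain one point of $T$ from each dyadic interval of length $2^{-j}$ that meets $T$. By Lemma 1, (2.2) holds, $H\le1$ and $n\,\mathbb E\Theta(0)\le C$.

By Lemma 1(iii), $\min(n,s'-s)$ of the copies of $\Theta$ equal one at some common point $t^*\in T$. The other copies are nonnegative there. Hence, for every realization,

$$\sum_{i=1}^nX_i(t^*)\ge\min\{n,\kappa(p)\}-C(1+\log n). \tag{6.5}$$

Dividing by $n$ completes the proof. ∎

### 6.3 Proof of Corollary 1

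Let $\kappa(p)=o(\sqrt n)$, and take any sequence of admissible vectors. Set $T_k=T$ for $k>J$. By Theorem 1,

$$\limsup_n\mathbb E\Big(\max_T|\mathbb G_n|-\max_{T_k}|\mathbb G_n|\Big)\le C/k.$$

Gaussian chaining along the same tree gives this bound for $\mathbb G$, and also $\mathbb E\max_T|\mathbb G|\le C$. For fixed $k$, every subsequence has a further subsequence on which the covariance matrices on $T_k$ converge. On it, the two maxima over $T_k$ have the same limit, by Lindeberg's theorem. Thus the Lévy distance between the laws of $\max_T|\mathbb G_n|$ and $\max_T|\mathbb G|$ tends to zero. By (F2), so does the Kolmogorov distance.

Conversely, suppose that $\kappa(p)\ge c\sqrt n$ along a subsequence, with $c>0$. Take $\Theta$ from Step 4 and an independent random sign $\xi$, and put

$$X=\frac{\xi+\Theta-\mathbb E\Theta(0)}{\{1+\operatorname{var}\Theta(0)\}^{1/2}}.$$

This vector is admissible. Since $s\to\infty$, (F1) gives $\max_T|\mathbb G|\Rightarrow|z|$. By (6.5) and $\operatorname{var}\Theta(0)\to0$, we have $\mathbb G_n(t^*)-\mathbb G_n(1)\ge c/2$ with probability tending to one. On that event $\max_T|\mathbb G_n|\ge c/4$, so the approximation fails. ∎

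### 6.4 Reduction to the smoothed curves

In this subsection Assumptions 1–3 hold and $\nu\in\mathcal P$. Nothing is assumed about $\Delta_n$. As in Li and Hsing (2010), we pass from sums over intervals to kernel sums by integration by parts.

Let $\mathcal A$ be the $\sigma$-field generated by the $(\nu_i,z_i)$. Let $e_{ij}$ be a fixed measurable function of $\{z_i,\nu_i(t_{ij}),t_{ij},\varepsilon_{ij}\}$ with

$$|e_{ij}|\le C(1+|z_i|)(1+\|\nu_i\|_\infty+|\varepsilon_{ij}|).$$

Define the signed measure

$$\Lambda(I)=\frac1{\sqrt n}\sum_i\frac1{m_i}\sum_j\big[e_{ij}\mathbf 1\{t_{ij}\in I\}-\mathbb E(e_{ij}\mathbf 1\{t_{ij}\in I\}\mid\mathcal A)\big],$$

and let $\Lambda^*$ be the supremum of $|\Lambda(I)|/b$ over intervals $I$ of length at most $2b$.

**Lemma 2.** *We have $\Lambda^*=o_{\mathbb P}(1)$. If a possibly random function $\varphi$ on such an interval $I$ is bounded by $A/b$ and has Lipschitz constant $A/b^2$, then $|\int_I\varphi\,d\Lambda|\le3A\Lambda^*$.*

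*Proof.* The second statement follows by integration by parts. For the first, we treat positive and negative parts separately, and so assume $e_{ij}\ge0$. With $A_i=C(1+|z_i|)(1+\|\nu_i\|_\infty)$,

$$\mathbb E(e_{ij}^a\mathbf 1\{t_{ij}\in I\}\mid\mathcal A)\le A_i^a|I|,\qquad a=1,2.$$

The variable $\widehat V=n^{-1}\sum_iA_i^2/m_i$ has mean at most $CV_1$, so $\widehat V=o_{\mathbb P}(b/\ell)$.

Fix $\delta>0$. Let $\Lambda'$ be defined like $\Lambda$ from $e_{ij}\mathbf 1\{e_{ij}\le c_i\}$, where $c_i=\delta\sqrt n\,m_ib/\ell$. The probability that some $e_{ij}$ exceeds $c_i$ is at most

$$C\delta^{-q}V_{q-1}(\ell/b)^qn^{1-q/2}\to0.$$

For $|I|\le2b$, the truncation changes the centering by at most $n^{-1/2}\sum_i2bA_i^2/c_i=2\ell\widehat V/\delta=o_{\mathbb P}(b)$.

Given $\mathcal A$, the terms of $\Lambda'(I)$ are independent and bounded by $\delta b/\ell$. For $|I|\le3b$, their total variance is at most $3b\widehat V$, which is below $\delta^2b^2/\ell$ with probability tending to one. On that event, Bernstein's inequality gives

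$$\mathbb P\{|\Lambda'(I)|>9\delta b\mid\mathcal A\}\le2b^{10}.$$

Take a union bound over the $O(b^{-8})$ such intervals with endpoints in $b^4\mathbb Z$. Every interval of length at most $2b$ lies between two of them whose lengths differ by at most $2b^4$. By monotonicity, this approximation costs at most $2b^4n^{-1/2}\sum_iA_i=o_{\mathbb P}(b)$. Since $\delta$ is arbitrary, the claim follows. ∎

For $t\in\mathcal T_b$, put $f_b(t)=\int K_b(s-t)f(s)ds$, and define the averaging operator

$$P_bg(t)=\frac{1}{f_b(t)}\int K_b(s-t)g(s)f(s)\,ds.$$

Let $G_n=n^{-1/2}\sum_iP_b\nu_i$ and $G_n^z=n^{-1/2}\sum_iz_iP_b\nu_i$. Let $N_n$ and $N_n^z$ be the suprema over $\mathcal T_b$ of $|G_n(t)|/\gamma(t,t)^{1/2}$ and $|G_n^z(t)|/\gamma(t,t)^{1/2}$.

**Lemma 3.** *Both $Z_n$ and $\widehat Z_n$ are of the form $\{1+o_{\mathbb P}(1)\}N_n+o_{\mathbb P}(1)$, and $\sup_{\mathcal T_b}|\widehat G|=\{1+o_{\mathbb P}(1)\}N_n^z+o_{\mathbb P}(1)$.*

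*Proof.* All bounds below are uniform in $t$. Lemma 2 with $e_{ij}=1$ gives $S_k=\mathbb ES_k+o_{\mathbb P}(n^{-1/2})$ on $[0,1]$. Every kernel window has at least one of its halves in $[0,1]$, so $\mathbb ES_0\,\mathbb ES_2-(\mathbb ES_1)^2$ is bounded away from zero. On $\mathcal T_b$ we have $\mathbb ES_1=O(b)$. Since $b^2=o(n^{-1/2})$, it follows that $\widetilde f_b=f_b+o_{\mathbb P}(n^{-1/2})$ there.

Put $g=\widehat\mu_b-\mu$ and $R_k^\circ=R_k-S_k\mu-bS_{k+1}\mu'$. Then $g=(R_0^\circ-R_1^\circ S_1/S_2)/\widetilde f_b$. Let $\bar\nu=n^{-1}\sum_i\nu_i$. Taylor's formula and Lemma 2 with $e_{ij}=\nu_i(t_{ij})+\varepsilon_{ij}$ give, for $k=0,1$,

$$R_k^\circ(t)=\int_0^1K_b(s-t)\{(s-t)/b\}^k\,\bar\nu(s)f(s)\,ds+o_{\mathbb P}(n^{-1/2}).$$

By the law of large numbers in $C[0,1]$, $R_k^\circ=o_{\mathbb P}(1)$, and hence $\|g\|_\infty=o_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality and $\mathbb E\int\bar\nu^2\le C/n$, we also have $R_k^\circ=O_{\mathbb P}\{(nb)^{-1/2}\}$. Thus $R_1^\circ S_1=o_{\mathbb P}(n^{-1/2})$ on $\mathcal T_b$, and

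$$\sqrt n\,g=G_n+o_{\mathbb P}(1)\quad\text{on }\mathcal T_b. \tag{6.6}$$

Lemma 2 with $e_{ij}=1$ and $e_{ij}=|Y_{ij}|$ shows that $S_k$ and $R_k$ are $O_{\mathbb P}(1)$, with Lipschitz constants $O_{\mathbb P}(1/b)$ on $[0,1]$. The same then holds for $g$. Hence $\varphi_t(s)=K_b(s-t)g(s)$ meets the condition of Lemma 2 with $A=O_{\mathbb P}(1)$. Taking $e_{ij}=z_i$, we obtain

$$\frac1{\sqrt n}\sum_i\frac{z_i}{m_i}\sum_j\varphi_t(t_{ij})=\int\varphi_t\,d\Lambda+\Big(\frac1{\sqrt n}\sum_iz_i\Big)\int\varphi_tf=o_{\mathbb P}(1).$$

Put $d_i=\widehat\eta_i-f_bP_b\nu_i$. The last display and Lemma 2 with $e_{ij}=z_i\{\nu_i(t_{ij})+\varepsilon_{ij}\}$ give

$$\sup_{t\in\mathcal T_b}\Big|n^{-1/2}\sum_iz_id_i(t)\Big|=o_{\mathbb P}(1). \tag{6.7}$$

Given everything except the multipliers, the sum in (6.7) is normal with variance $n^{-1}\sum_id_i(t)^2$. If this variance exceeds $\delta^2$ for some $t$, then the supremum exceeds $\delta$ with conditional probability at least $\mathbb P(|z|>1)$. So (6.7) forces $\sup_tn^{-1}\sum_id_i(t)^2=o_{\mathbb P}(1)$.

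By the law of large numbers in $C([0,1]^2)$, the difference $n^{-1}\sum_iP_b\nu_i(t)P_b\nu_i(s)-\gamma(t,s)$ tends to zero uniformly on $\mathcal T_b^2$. Therefore $\widehat\sigma(t)=f_b(t)\gamma(t,t)^{1/2}+o_{\mathbb P}(1)$. Combining this with (6.6) and (6.7) proves the lemma. ∎

Below, $\mathbb P_z$ denotes probability over the multipliers alone. By Markov's inequality, an event whose probability tends to zero has $\mathbb P_z$-probability $o_{\mathbb P}(1)$.

### 6.5 Sufficiency in Theorems 2 and 3

Let $J=\lceil3\log_2(1/b)\rceil$, $T_j=\{b+(1-2b)l2^{-j}:1\le l\le2^j\}$ and $T=T_J$. Put $X(t)=P_b\nu(t)/\gamma(t,t)^{1/2}$. We may write

$$P_b\nu(t)=\frac1{f_b(t)}\int K(u)\nu(t+bu)f(t+bu)\,du.$$

Minkowski's inequality and (2.1) then give $\mathbb E\{X(t)-X(s)\}^2\le C|t-s|^\alpha$. So (2.2) holds with $L$ independent of $n$.

The weights defining $P_b$ are $Cb^{-2}$-Lipschitz in $t$. Hence $G_n$ oscillates by at most $Cb\int|\sqrt n\,\bar\nu|=O_{\mathbb P}(b)$ over distances up to $b^3$, and

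$$N_n=\{1+o(1)\}\max_T|\mathbb G_n|+o_{\mathbb P}(1).$$

The same holds for $N_n^z$, with $zX$ in place of $X$.

Suppose that $\Delta_n\to0$. We have $H\le C\|\nu\|_\infty$ and $\kappa(2^J)\le C\kappa_n$. Also $\|\max_iH_i\|_2=o(\sqrt n)$, because $\mathbb EF^2<\infty$. Theorem 1 yields

$$\limsup_n\mathbb E\Big(\max_T|\mathbb G_n|-\max_{T_k}|\mathbb G_n|\Big)\le C/k.$$

For fixed $k$, the coordinates of $X$ on $T_k$ converge in mean square to the standardized values of $\nu$ at the points $l2^{-k}$. So $\max_{T_k}|\mathbb G_n|\Rightarrow Z^{(k)}$, the maximum of $|\mathcal G_\gamma(t)|/\gamma(t,t)^{1/2}$ over these points. Since $Z^{(k)}\uparrow Z_\infty$, we conclude that $N_n\Rightarrow Z_\infty$. By (F2), the law of $Z_\infty$ has no atoms. With Lemma 3, this proves the "if" part of Theorem 2.

Next, take any $\nu\in\mathcal P$, with no condition on $\Delta_n$. The empirical covariances converge, so the $\mathbb P_z$-law of $\max_{T_k}|n^{-1/2}\sum_iz_iX_i|$ converges to the law of $Z^{(k)}$. This maximum is at most $N_n^z$. Letting $k\to\infty$ and using Lemma 3, we obtain $\mathbb P(\widehat Q\ge y)\to1$ whenever $\mathbb P(Z_\infty\le y)<1-\beta$. Since $Z_\infty$ has no atoms,

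$$\widehat Z_n\Rightarrow Z_\infty\quad\text{implies}\quad\liminf_n\mathcal C_n(\nu)\ge1-\beta. \tag{$*$}$$

This proves the "if" part of Theorem 3(i).

If $\Delta_n^z\to0$, then $\Delta_n\to0$, and Theorem 1 also gives the preceding $C/k$ bound for $zX$. So the $\mathbb P_z$-law of $\sup|\widehat G|$ converges in probability to the law of $Z_\infty$. Hence $\mathbb P(\widehat Q\le y)\to1$ whenever $\mathbb P(Z_\infty\le y)>1-\beta$, and $\limsup\mathcal C_n(\nu)\le1-\beta$. This proves the "if" part of Theorem 3(ii). ∎

### 6.6 Necessity in Theorems 2 and 3

*The process.* We start from a small $\delta>0$, an infinite set $\mathcal N$ of sample sizes, and numbers $u_n>1/n$, $n\in\mathcal N$, with $u_n\to0$. These are specified in each case below. For $n_1<n_2<\cdots$ in $\mathcal N$, put

$$B_k=(1/n_k,u_{n_k}],\quad r_k=r(b_{n_k}),\quad s_k=\lfloor r_k/2\rfloor,\quad\Theta^{(k)}=\Theta_{s_k,r_k},\quad\theta_k=\mathbb E\Theta^{(k)}(0).$$

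Let $U$ be uniform on $(0,1)$ and $\xi$ a random sign, with $U$, $\xi$ and the $\Theta^{(k)}$ independent. Define

$$\nu(t)=\xi\,\mathbf 1\Big\{U\notin\bigcup_kB_k\Big\}+\sum_k\nu^{(k)}(t),\qquad\nu^{(k)}(t)=F^*(U)\mathbf 1\{U\in B_k\}\{\Theta^{(k)}(t)-\theta_k\}.$$

We require $r_k\ge1$, $u_{n_1}\le1/2$ and $n_{k-1}u_{n_k}\le1/k$ for $k\ge2$. The $B_k$ are then disjoint. Consequently $\nu$ is centered and stationary, each path is Lipschitz, and $\|\nu\|_\infty\le F^*(U)$, which has the law of $F$. Its variance is a constant $\gamma_0\ge1/2$. By Lemma 1(ii), condition (2.1) holds with $L_\gamma=C\varsigma^2$, where $\varsigma^2=\int_0^{u_{n_1}}(F^*)^2$. Thus $\nu\in\mathcal P$.

By (F1), we can choose $n_1$ so large that, for every $k\le\infty$, the Gaussian process with the covariance of $\sum_{l<k}\nu^{(l)}$ has expected supremum norm at most $\delta^3/2$.

Let $\zeta_k$ and $\zeta_k^z$ be the supremum norms of the normalized sums of $n_k$ copies of $\sum_{l<k}\nu^{(l)}$ and of $z\sum_{l<k}\nu^{(l)}$. These two processes are determined by $n_1,\dots,n_{k-1}$, and they satisfy (F3). Choose $n_k$ so large that

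$$\mathbb P(\zeta_k\ge\delta)\le\delta^2,\qquad\mathbb P(\zeta_k^z\ge\delta)\le\delta^2,$$

and so that both laws are within Lévy distance $1/k$ of their limit. Then $\zeta_k$ and $\zeta_k^z$ are $O_{\mathbb P}(1)$. Moreover, $\mathbb P_z(\zeta_k^z\ge\delta)\le\delta$ with probability at least $1-\delta$.

From now on $n=n_k$ and $k\to\infty$. Put $x_i=F^*(U_i)\mathbf 1\{U_i\in B_k\}$, and let $\Theta_i$ be the $i$th copy of $\Theta^{(k)}$. Then $\mathbb Ex_1^2\to0$ and $\theta_k\to0$. With probability tending to one, no $U_i$ falls in a later block. In that case, on $\mathcal T_b$,

$$\Big|G_n-\Xi_n-\frac1{\sqrt n}\sum_ix_i(P_b\Theta_i-\theta_k)\Big|\le\zeta_k,\qquad\Big|G_n^z-\Xi_n^z-\frac1{\sqrt n}\sum_iz_ix_i(P_b\Theta_i-\theta_k)\Big|\le\zeta_k^z.$$

Here $\Xi_n$ and $\Xi_n^z$ come from the constant curves. With $v^2=\mathbb P(U\notin\bigcup_kB_k)\in[1/2,1]$, we have $\Xi_n\Rightarrow vz$, and the $\mathbb P_z$-law of $\Xi_n^z$ converges to the law of $vz$.

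We shall use the following *alignment property*. Since $r_k-s_k\ge\kappa_n/2-C$ and $\kappa_n\to\infty$, a set of subjects whose size is binomial with mean at most $\kappa_n/3$ has at most $r_k-s_k$ members with probability tending to one. By Lemma 1(iii) and $w_{r_k}\ge b$, there is then a point of $\mathcal T_b$ at which $P_b\Theta_i=1$ for all its members. This point is a function of their $\Theta_i$ alone.

Write $Q(a)$ for the $a$ quantile of $|z|$.

*Case 1: $\limsup\Delta_n>0$.* Choose $A>0$ such that $\mathcal N=\{n:\Delta_n\ge3A\}$ is infinite, and define $u_n$ by $\sqrt n\,M_F(u_n)=A$. Concavity gives $u_n\le\kappa_n/(3n)$, and $F\ge1$ gives $u_n\le A/\sqrt n$. By the Cauchy–Schwarz inequality, $\sqrt n\,M_F(1/n)\to0$. So $u_n>1/n$ after discarding finitely many $n$. Chebyshev's inequality now gives

$$\frac1{\sqrt n}\sum_ix_i=A+o_{\mathbb P}(1),\qquad\frac1{\sqrt n}\sum_ix_iz_i^\pm=\frac A{\sqrt{2\pi}}+o_{\mathbb P}(1).$$

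Evaluate $G_n$ at the alignment point of $\{i:U_i\in B_k\}$. Evaluate it also at $t=1/2$, where the spike term is centered and has variance at most $\mathbb Ex_1^2$. We obtain

$$\sup_{\mathcal T_b}|G_n|\ge\max\{\Xi_n+(1-\theta_k)A,\ -\Xi_n\}-\zeta_k-o_{\mathbb P}(1). \tag{6.8}$$

Since $0\le P_b\Theta_i\le1$, the sum $\sum_iz_ix_iP_b\Theta_i$ lies between $-\sum_ix_iz_i^-$ and $\sum_ix_iz_i^+$. Also $n^{-1/2}\sum_iz_ix_i=o_{\mathbb P}(1)$. Thus

$$\sup_{\mathcal T_b}|G_n^z|\le|\Xi_n^z|+A/\sqrt{2\pi}+\zeta_k^z+o_{\mathbb P}(1). \tag{6.9}$$

By Lemma 3 and (6.9), with probability at least $1-\delta-o(1)$,

$$\sqrt{\gamma_0}\,\widehat Q\le vQ(1-\beta+2\delta)+A/\sqrt{2\pi}+2\delta.$$

Put $y=vQ(1-\beta+2\delta)+A/\sqrt{2\pi}+4\delta$. By (6.8), outside an event of probability at most $2\delta+o(1)$, coverage forces $\Xi_n\in[-y,y-A]$. Now $1/2-1/\sqrt{2\pi}>1/10$ and $v\le1$. So for $4\delta<A/10$, the half-length of this interval is at most $v\{Q(1-\beta+2\delta)-A/10+4\delta\}$. Among intervals of a given length, the centered one has the largest normal probability. Therefore

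$$\limsup_k\mathcal C_{n_k}(\nu)\le\mathbb P\{|z|\le Q(1-\beta+2\delta)-A/10+4\delta\}+2\delta.$$

The right side is below $1-\beta$ for small $\delta$. This proves the "only if" part of Theorem 3(i).

By $(*)$, $\widehat Z_n$ does not converge in law to $Z_\infty$ for this $\nu$. By Lemma 3, neither does $Z_n$. This completes the proof of Theorem 2.

*Case 2: $\limsup\Delta_n=\infty$.* Repeat Case 1 on a set $\mathcal N$ along which $\Delta_n\to\infty$, with $A=A_n=\min(\Delta_n/3,n^{1/4})$. We still have $u_n\to0$, and (6.8) and (6.9) remain valid. Their terms not involving $A_n$ are $O_{\mathbb P}(1)$. Hence, with probability tending to one, $\sqrt{\gamma_0}\,\widehat Z_n\ge3A_n/4$ and $\sqrt{\gamma_0}\,\widehat Q\le A_n/2$. This proves Theorem 3(iii).

*Case 3: $\Delta_n\to0$ and $\limsup\Delta_n^z>0$.* In view of Case 1, only this case remains for Theorem 3(ii). Since $F\ge1$, we have $\kappa_n=o(\sqrt n)$. Put $u_n=n^{-1/10}$, $x=F^*(U)\mathbf 1\{1/n<U\le u_n\}$ and

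$$A_n'=\sqrt n\,M_{xz^+}\{\kappa_n/(3n)\}.$$

We first show that $\limsup A_n'>0$. Observe that

$$|z|F^*(U)\le|z|F^*(U)\mathbf 1\{U\le1/n\}+xz^++xz^-+|z|F^*(u_n).$$

Subadditivity and concavity of $M$ give

$$\Delta_n^z\le o(1)+6A_n'+CF^*(u_n)\,\kappa_n(\log n/n)^{1/2}.$$

For large $n$, the event $\{1/n<U\le u_n,\ z>\sqrt{\log n}/2\}$ has probability at least $n^{-1/2}\ge\kappa_n/(3n)$. On this event $xz^+\ge F^*(u_n)\sqrt{\log n}/2$. So the last term in the display is at most $CA_n'$. Hence there are $A>0$ and an infinite set $\mathcal N$ on which $A_n'\ge A$. Build $\nu$ from these $\mathcal N$ and $u_n$.

Choose $y_n>0$ with $\mathbb P(xz>y_n)=\kappa_n/(3n)$, and let $I^\pm=\{i:\pm x_iz_i>y_n\}$. Chebyshev's inequality gives $n^{-1/2}\sum_{i\in I^\pm}|x_iz_i|=A_n'+o_{\mathbb P}(1)$.

Let $t^+$ be the alignment point of $I^+$. Condition on all the $(U_i,z_i)$ and on the $\Theta_i$ with $i\in I^+$. The sum $n^{-1/2}\sum_{i\notin I^+}z_ix_i\{P_b\Theta_i(t^+)-\theta_k\}$ is then centered, with variance at most $n^{-1}\sum_ix_i^2z_i^2=o_{\mathbb P}(1)$. The same argument applies to $I^-$. Therefore

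$$\sup_{\mathcal T_b}|G_n^z|\ge|\Xi_n^z|+A-\zeta_k^z-o_{\mathbb P}(1).$$

It follows that $\sqrt{\gamma_0}\,\widehat Q\ge vQ(1-\beta-2\delta)+A-2\delta$ with probability at least $1-\delta-o(1)$.

By Theorem 2, $\sqrt{\gamma_0}\,\widehat Z_n\Rightarrow\|\mathcal G_\gamma\|_\infty$. The process $\mathcal G_\gamma$ is distributed as $vz$ plus a process whose supremum norm exceeds $\delta$ with probability at most $\delta^2$. For $3\delta<A$ we conclude that

$$\liminf_k\mathcal C_{n_k}(\nu)\ge\mathbb P\{|z|\le Q(1-\beta-2\delta)+A-3\delta\}-2\delta.$$

The right side exceeds $1-\beta$ for small $\delta$. ∎

### 6.7 Proof of Corollary 2

(i) For bounded $F\ge1$ and $0<u\le1$, we have $M_F(u)\asymp u$ and $M_{|z|F}(u)\asymp u\sqrt{\log(2/u)}$. Both claims follow.

(ii) If $\|F\|_q<\infty$, Hölder's inequality gives $M_{|z|F}(u)=o(u^{1-1/q})$ as $u\to0$. The condition on $\kappa_n$ is the same as $\sqrt n(\kappa_n/n)^{1-1/q}=O(1)$, so it implies $\Delta_n^z\to0$.

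If the condition fails, there are $n_k\to\infty$ such that $v_k=(4^k/\sqrt{n_k})^{q/(q-1)}$ satisfies $v_k\le\min(1,\kappa_{n_k}/n_k)$. Let

$$F=1+\sum_{k\ge1}2^{-k}v_k^{-1/q}\mathbf 1\{U<v_k\}.$$

Then $\|F\|_q\le2$ and $\Delta_{n_k}\ge2^k$.

(iii) Since $\kappa(x^c)=\kappa(x)+O(1)$, condition (3.1) is equivalent to $F^*(u)=o[\{u\kappa(1/u)\}^{-1/2}]$ as $u\to0$. This in turn is equivalent to

$$M_F(u)=o\big[\{u/\kappa(1/u)\}^{1/2}\big]. \tag{6.10}$$

One direction follows by integration and the monotonicity of $\kappa$, and the other from $uF^*(u)\le M_F(u)$.

Here $\kappa_n=\kappa(n)+O(1)$. So $v_n=\kappa_n/n$ satisfies $v_n\to0$, $v_{n+1}/v_n\to1$ and $v_n/\kappa(1/v_n)\asymp1/n$. Thus (6.10) is equivalent to $\Delta_n\to0$. The same chain of equivalences holds with $O$ in place of $o$, which gives the last assertion.

Finally, (3.1) passes from $F$ to $|z|F$, because

$$\mathbb P(|z|F>x)\le\mathbb P(|z|>\sqrt x)+\frac{o(1)\,\mathbb Ez^2}{x^2\kappa(\sqrt x)}.$$

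So (3.1) implies $\Delta_n^z\to0$, which implies $\Delta_n\to0$. ∎

## References

Bass, R. F. (1985). Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahrsch. Verw. Gebiete 70*, 591–608.

Basu, S. and A. K. Kuchibhotla (2025). Maximal inequalities for independent random vectors. arXiv:2504.17885.

Berger, M., P. Hermann, and H. Holzmann (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Blanchard, M., D. Cohen, and A. Kontorovich (2024). Correlated binomial process. arXiv:2402.07058.

Cai, L. and Q. Hu (2024). From sparse to dense functional data: Phase transitions from a simultaneous inference perspective. arXiv:2401.17646.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist. 41*, 2786–2819.

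Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist. 42*, 1787–1818.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab. 45*, 2309–2352.

Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica 21*, 1735–1765.

Dudley, R. M. (1974). Metric entropy and the central limit theorem in $C(S)$. *Ann. Inst. Fourier 24*(2), 49–60.

Giné, E. and R. Nickl (2008). Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields 141*, 333–387.

Hahn, M. G. (1977). A note on the central limit theorem for square-integrable processes. *Proc. Amer. Math. Soc. 64*, 331–334.

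Jain, N. C. and M. B. Marcus (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal. 19*, 216–231.

Li, Y. and T. Hsing (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist. 38*, 3321–3351.

Lou, Z. and W. B. Wu (preprint). Simultaneous inference for mean curves of functional and longitudinal data: A unified theory. *Statist. Sinica*, Preprint SS-2022-0358, doi:10.5705/ss.202022.0358.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab. 15*, 897–919.

Radulović, D. and M. Wegkamp (2000). Weak convergence of smoothed empirical processes: Beyond Donsker classes. In *High Dimensional Probability II*, 89–105. Birkhäuser.

Strassen, V. and R. M. Dudley (1969). The central limit theorem and $\varepsilon$-entropy. In *Probability and Information Theory*, Lecture Notes in Math. 89, 224–231. Springer.

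Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes* (2nd ed.). Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
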